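# Bounding the Capacity Savings of Spatial Shift in Cellular Networks via Planar Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**—Where coverage regions overlap, a cellular network can hand flows from a busy base station to a neighbor. We ask how much total capacity this "spatial shift" can save over the *best* fixed cells. We assume that a flow has the same rate at all base stations covering it, and that coverage regions are disks of arbitrary radii or, more generally, have planar supports. For any capacities on $J$ base stations, we construct fixed cells that carry all traffic the original network can carry, using $O(\log J)$ times the total capacity. This is tight, even for equal disks and offline schedules without hand-offs. If each location may use $d$ base stations, the worst-case factor is $\Theta(1+\log J/\log 2d)$. The same technique gives a randomized algorithm with expected approximation ratio 10.5 for minimizing the total capacity needed by stationary flows with deadlines. The previous algorithm for that problem can be off by a factor $\Omega(J)$ on disks.

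## I. Introduction

A cellular operator pays for the peak load of every base station (BS), although different BSes peak at different times. Hamed Azimi et al. [1] proposed to flatten the peaks by giving each flow a deadline and letting any covering BS serve it. This moves traffic in both time and space. On traces from a commercial network, they found that spatial shift alone gives a sizable reduction in capacity.

**Value of Spatial Shift.** The baseline in that experiment serves each flow at the BS recorded in the trace. The measured saving therefore mixes two effects: dividing the plane better among the BSes, and changing the division from moment to moment. Only the second requires hand-offs and coordination. To isolate it, we compare against the best fixed division.

**Model.** We use the channel model of [1], with rates that do not depend on the serving BS, as in its simulations. The cost of a network is its total number of channels, which a planner may place at any BSes. Our upper bounds rest on a planarity property. It holds for disks and for the Voronoi-neighbor coverage simulated in [1].

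**Problems Addressed.** In this model, we consider three questions.

- How much extra capacity do fixed cells need? The worst-case factor is logarithmic in the number of BSes. Without the planarity property it can be linear.
- How quickly does the gap close if each location may use a few BSes? We determine the whole trade-off up to constant factors.
- Can the minimum total capacity be approximated within a constant factor when BSes may be turned off? We show that it can.

## II. Model, Problem Formulation, and Related Work

### A. Model

**Network and Capacity.** There are $J$ BSes, each with a coverage region. Locations covered by the same set of BSes form a *subregion*. Algorithms receive the list of these sets. BS $j$ has an integer number $k_j\ge0$ of channels, and $|k|=\sum_j k_j$. A channel covers a location if its BS does. We write $\Delta$ for the largest number of BSes, and $\Lambda$ for the largest number of channels, that cover one location.

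**Flows.** A flow has a fixed location, an arrival time, a positive size and a deadline. At any instant it uses at most one channel, which must cover it, and each channel serves at most one flow. Preemption and hand-offs are allowed. We assume throughout that a flow's rate is the same at all its covering BSes. A flow is *non-deferrable* if it needs service during its entire window. In our examples all rates are 1.

**Planar Supports.** A *family* is a finite collection of BSes in which repeated entries count as distinct members. For instance, a set of channels is a family. The *trace* of a location on a family $Z$ is the set of members of $Z$ that cover it. A *support* of $Z$ is a simple graph on $Z$ in which every nonempty trace induces a connected subgraph.

A network is *planar-supported* if every set of BSes has a planar support. Every family then has one too: attach each repeated entry as a leaf to the first entry of the same BS. There are two main examples.

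1. *Disks.* Raman and Ray [2] prove that any finite set of non-piercing regions in the plane has a planar support. These are connected regions, bounded by Jordan curves in general position, whose pairwise differences are connected. The result applies to disks of arbitrary radii, after a perturbation that preserves one point of each subregion.
2. *Voronoi neighbors.* In the simulations of [1], the BSes covering a flow form a closed neighborhood $N[v]$ in a planar graph. Given $Z$, contract each $v\notin Z$ into one neighbor in $Z$, or delete it if it has none. The resulting graph is planar, and each nonempty $N[v]\cap Z$ is spanned by a star in it.

### B. Problem Motivation, Formulations, and Contributions

A *$d$-plan* consists of capacities $k'$ and, for every covered location $p$, a list $L(p)$ of at most $d$ covering BSes. A flow at $p$ may use only the BSes in $L(p)$. Thus a 1-plan is a division into fixed cells.

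A plan *replaces* $k$ if it can completely serve every set of flows that $k$ can completely serve with unrestricted spatial shift. Its *overhead* is $|k'|/|k|$. When $k$ is optimal for some traffic, the overhead bounds the value of unrestricted shift for that traffic. All upper bounds below are for planar-supported networks.

1) **Fixed-Cell Planning (FCP).** Given $k$, find a 1-plan of small overhead that replaces it.

   In Section III, we show that the worst-case overhead is $\Theta(\log J)$. In terms of $\Delta$, it is $\Theta(\log\Delta)$ for uniform $k$ but $\Theta(\Delta)$ for non-uniform $k$.

2) **Short-List Planning (SLP).** Do the same with a $d$-plan.

   In Section IV, we show that the worst-case overhead is $\Theta(1+\log J/\log 2d)$.

3) **Minimize Total Capacity (MTC)** [1]. Given the flows, find capacities of minimum total that completely serve them.

   In Section V, we give a randomized polynomial-time algorithm with expected ratio at most 10.5.

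Our plans are built without seeing the traffic. Our lower bounds use disks, and they hold even for plans tailored to the traffic.

### C. Related Work

**Scheduling Without Migration.** BSes with coverage constraints correspond to machines under restricted assignment. Megow and Zondervan [3] show that eliminating migration costs at most a factor 2 in the number of identical machines. Under restricted assignment, they show that $m$ machines may require $\Omega(m\log m)$ copies in total. Karakostas and Kolliopoulos [4] show that $O(\log^2 n)$ copies of each machine suffice for $n$ jobs, and Im and Moseley [5] obtain constant factors with extra speed.

For planar-supported eligibility sets, Theorem 1 and the factor 2 of [3] give $O(m\log m)$ copies in total. This needs no extra speed, does not depend on $n$, and fixes the assignment before the jobs are known. It bounds only the total, so it does not settle the per-machine question asked in [3].

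**Static and Dynamic Provisioning.** Goyal, Olver and Shepherd [6] study the analogous gap between oblivious and dynamic routing, which is logarithmic in undirected networks. For our assignment problem the general gap is linear (Proposition 1), so geometry is essential. Short lists are a worst-case counterpart of limited process flexibility [7].

**Covering Problems.** For MTC, [1] proves NP-hardness and gives a solution with additive error $J$. Wolsey's greedy method for submodular cover [8] gives logarithmic guarantees. Constant factors or better are known for geometric set cover [9], multi-cover [10], and capacitated cover of a single demand set [11]. In MTC, one capacity vector must handle arbitrarily many demand patterns, and we know of no earlier constant factor for disks.

**Techniques.** Our probabilistic tools are Clarkson–Shor sampling [12] and backwards analysis [13]. The count in Theorem 1 is the usual conflict count of a randomized incremental construction. Lemmas 2 and 3 are standard (see, e.g., [14]) and are proved for completeness. Hereditary planarity also underlies conflict-free frequency assignment [15]. Theorem 2 combines the halving pattern of [16] with a counting argument like those in [3], [4].

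## III. Fixed-Cell Planning (FCP) Problem

In this section, we give a randomized algorithm for FCP and show that its overhead has the best possible order.

**First-Cover Algorithm.** Put the $K=|k|$ channels in a uniformly random order $x_1,\dots,x_K$. Assign each location to the BS of the first channel that covers it. Locations covered by no channel carry no servable flows and are assigned to any covering BS. Let $Y(x)$ be the set of BSes whose cells contain a location covered by channel $x$. Give each BS $y$ one channel for every $x$ with $y\in Y(x)$.

**Proof of Correctness and Near-Optimality.** We state correctness for general lists, for use in Section IV.

*Lemma 1:* Suppose each channel $x$ has a set $Y(x)$ of BSes that meets $L(p)$ for every location $p$ covered by $x$. Let $k'_y=|\{x:y\in Y(x)\}|$. Then $(L,k')$ replaces $k$, and $|k'|=\sum_x|Y(x)|$.

PROOF: Regard $x$ as having a private copy at every BS of $Y(x)$. Take any schedule for $k$. Whenever $x$ serves a flow at $p$, use instead its copy at a BS of $Y(x)\cap L(p)$. No copy serves two flows at once, and every flow is served at the same times and rates as before. ■

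*Lemma 2:* Let $Z$ be a family of $n$ members in a planar-supported network, and let $s\ge2$. At most $9sn$ pairs of members lie together in a trace of size at most $s$.

PROOF: Keep each member independently with probability $1/s$. Each such pair becomes a two-element trace of the sample with probability at least $s^{-2}(1-1/s)^{s-2}\ge 1/(es^2)$. Two-element traces are edges of any support, so their expected number is at most $3n/s$. Hence there are at most $3esn\le9sn$ pairs. ■

*Theorem 1:* In a planar-supported network, the First-Cover algorithm returns a 1-plan that replaces $k$. Its expected overhead is at most $14+6\ln\Lambda$.

PROOF: The plan replaces $k$ by Lemma 1. If $\Lambda=1$, then $|Y(x)|\le1$ for all $x$, so assume $K\ge\Lambda\ge2$.

For $i<u$, let $E_{iu}$ be the event that some location is covered by $x_i$ and $x_u$ but by none of $x_1,\dots,x_{i-1}$. Then $|Y(x_u)|$ is at most one plus the number of events $E_{iu}$ that occur.

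If $E_{iu}$ occurs, then $\{x_i,x_u\}$ is a trace on the set $\{x_1,\dots,x_i,x_u\}$. This set has at most $3(i+1)$ two-element traces. Conditioned on the set, $\{x_i,x_u\}$ is a uniformly random pair in it, so $\Pr[E_{iu}]\le 3(i+1)/\binom{i+1}{2}=6/i$.

Unconditionally, $\{x_i,x_u\}$ is a uniformly random pair of channels. Lemma 2 with $s=\Lambda$ therefore also gives

$$\Pr[E_{iu}]\le \frac{9\Lambda K}{\binom K2}=\frac{18\Lambda}{K-1}.\tag{1}$$

Combining the two bounds,

$$\mathbb E|Y(x_u)|\le1+\int_0^{K-1}\min\Big\{\frac6t,\frac{18\Lambda}{K-1}\Big\}\,dt=7+6\ln(3\Lambda)\le14+6\ln\Lambda .$$

Summing over $u$ proves the theorem. ■

*Corollary 1:* In a planar-supported network, every $k$ is replaced by a 1-plan of overhead at most $28+12\ln 2J$. If $k$ is uniform, overhead $14+6\ln\Delta$ suffices.

PROOF: Let $b=\lceil |k|/J\rceil$ and $\tilde k_j=\lceil k_j/b\rceil$. Then $|\tilde k|\le2J$, $b\tilde k\ge k$, and $b|\tilde k|\le |k|+J(b-1)\le2|k|$. Run the algorithm on $\tilde k$ and multiply the resulting capacities by $b$. Lemma 1, with $b$ channels sharing each set $Y(x)$, shows that this plan replaces $b\tilde k$ and hence $k$. For uniform $k$, let $b$ be the common capacity and set every $\tilde k_j=1$. ■

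**Necessity of the Logarithm.** The *road network* has BS $j$ at the point $(j,0)$, for $j=1,\dots,J$, with a closed disk of radius $J$. For a block $I=\{a,\dots,b\}$ of consecutive BSes, the point

$$p_I=\Big(\tfrac{a+b}2,\ \sqrt{J^2-(b-a)^2/4}\Big)$$

is covered by exactly the BSes of $I$.

*Theorem 2:* Let $J$ be a power of two. The road network has a set of non-deferrable flows that one channel per BS can completely serve, but for which every schedule without hand-offs needs total capacity at least $J(1+\frac12\log_2J)$.

PROOF: Halve $\{1,\dots,J\}$ recursively down to singletons. For each resulting block $I=\{a,\dots,b\}$, including the whole set, create $\lceil|I|/2\rceil$ flows at $p_I$ that need service throughout the time interval $[a-1,b]$.

During $(j-1,j)$, the active flows are those of the blocks containing $j$. Serve the flow of $\{j\}$ at BS $j$. Serve the flows of each larger block on its half that does not contain $j$. These sets of BSes are disjoint, so one channel per BS suffices.

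Without hand-offs, every flow assigned to BS $j$ belongs to a block containing $j$, and so is active during $(j-1,j)$. The total capacity is therefore at least the number of flows, which is $J+\frac J2\log_2J$. ■

**Bounded Overlap.** For uniform capacities, Corollary 1 and Theorem 2 show that the worst-case overhead is $\Theta(\log\Delta)$. With non-uniform capacities, spatial shift can be worth exponentially more.

*Theorem 3:* In a planar-supported network, every $k$ is replaced by a 1-plan of overhead at most $1+9\Delta$. Conversely, for each $\Delta\ge2$, there are a disk network with no point covered more than $\Delta$ times and capacities $k$ that require overhead at least $\Delta/12$.

PROOF: *Upper bound.* The case $\Delta=1$ is trivial. Otherwise, rank the BSes by decreasing capacity and assign each location to its first covering BS. For a channel $x$ of BS $j$, let $Y(x)$ consist of $j$ and the earlier BSes that overlap $j$. Lemma 1 gives total capacity $|k|+\sum\min\{k_j,k_{j'}\}$, where the sum is over overlapping pairs.

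For each integer $t\ge1$, let $n_t$ be the number of BSes with capacity at least $t$. By Lemma 2, they form at most $9\Delta n_t$ overlapping pairs. Hence the sum is at most $9\Delta\sum_t n_t=9\Delta|k|$.

*The network.* The BSes are the nodes of a complete $\Delta$-ary tree, with leaves at level 1 and the root at level $\Delta$. Let $A_1=2\Delta$ and $A_{j+1}=4\Delta A_j^2$. Give the root horizontal position 0. A node $w$ at level $j+1$ and position $h(w)$ has its children at positions $h(w)+2aA_j^2$, for $a=0,\dots,\Delta-1$. By induction, all descendants of a level-$j$ node $w$ have positions in $[h(w),h(w)+A_j/2]$. Give this node the disk

$$\{(\xi,\eta):\ (\xi-h(w))^2+t^2\le A_j^2\,t,\ \text{ where } t=\eta-j+\tfrac12\},$$

which has diameter $A_j^2$.

Two distinct level-$j$ nodes lie in the subtrees of two siblings at some level $l\ge j$. Their positions thus differ by at least $2A_l^2-A_l/2>A_j^2$. So disks of the same level are disjoint, and no point is covered more than $\Delta$ times.

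For a leaf $z$ and a level $i$, let $p(z,i)=(h(z),i)$. Disks of levels $j>i$ miss this point, since $t<0$. For $j\le i$, the level-$j$ ancestor of $z$ covers it, since $\frac12\le t\le\Delta$ and $A_j^2/4+\Delta^2\le A_j^2/2$. Thus $p(z,i)$ is covered by exactly the nodes on the path from $z$ up to level $i$.

*The traffic.* Give each level-$i$ node $c_i=\Delta^{i-1}$ channels, one for each leaf of its subtree. Every level then has $M=\Delta^{\Delta-1}$ channels, and $|k|=\Delta M$. For each node $v$ at level $i$, these capacities can serve either of the following:

- $i$ simultaneous flows at every location $p(z,i)$ with $z$ in the subtree of $v$;
- $c_i$ simultaneous flows at any one of these locations.

Put all such patterns of non-deferrable flows in separate time slots.

*The count.* Consider a 1-plan that serves this traffic, and a node $v$ at level $i$.

- If at least half of its $c_i$ locations are assigned to $v$, then $k'_v\ge ic_i/2$. Charge $ic_i/2$ to $v$.
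- Otherwise, the locations assigned below $v$ lie under at least $\Delta/2$ different children. Hence at least $\Delta/2$ distinct descendants of $v$ have capacity at least $c_i$. Charge $c_i$ to each.

In both cases $v$ issues a total charge of at least $ic_i/2$.

A BS $y$ receives at most $k'_y$ from the first case. From the second case it receives at most one charge $c_i\le k'_y$ per level $i$, and these sum to at most $2k'_y$. Hence $3|k'|\ge\sum_{i=1}^{\Delta}iM/2\ge\Delta|k|/4$. ■

**Arbitrary Coverage Regions.** The geometric assumption cannot be dropped.

*Proposition 1:* For even $J$, there is a network with rectangular coverage regions that requires overhead at least $J/4$.

PROOF: Take $J/2$ horizontal and $J/2$ vertical thin rectangles forming a grid, with one channel each. For each BS $y$, use a separate time slot with one non-deferrable flow at every crossing on $y$. The BSes crossing $y$ can serve these flows. In a 1-plan, $y$ needs one channel for every crossing assigned to it, and there are $J^2/4$ crossings. ■

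**Historical Traffic; Mobility.** The semi-online algorithm of [1] reserves, for each subregion and instant, the largest load seen on any past day. This can cost $J-1$ times the optimum. To see this, put $J-1$ disjoint small disks inside a large one, and let each day have one non-deferrable flow, at the same hour, in a different small disk. If the maximum is instead taken per cell of our plan, the reservation for cell $y$ never exceeds $k'_y$. This holds for any number of days scheduled with capacities $k$.

Since Lemma 1 argues instant by instant, the upper bounds of this section and the next also hold for moving users. Such users are handed off as their lists change.

## IV. Short-List Planning (SLP) Problem

In this section, we interpolate between fixed cells and unrestricted spatial shift.

**First-$d$-Covers Rule.** Order the channels uniformly at random. Let $L(p)$ consist of the BSes of the first $d$ channels that cover $p$, or of all covering channels if there are fewer. The analysis below chooses sets $Y(x)$, and Lemma 1 then supplies the capacities.

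*Definition 1:* (Substitutes.) Let $x$ be a BS or a channel, and let $Y$ be a family. A subfamily $S\subseteq Y$ is a *substitute set* for $x$ if every location covered both by $x$ and by a member of $Y$ is covered by a member of $S$. Let $\sigma(x,Y)$ be the smallest size of such a set.

**Proof of Near-Optimality.** We first count small traces and then bound the substitute sets.

*Lemma 3:* In the setting of Lemma 2, there are at most $(19s)^4n$ nonempty traces of size at most $s$.

PROOF: Join two members if they lie in a common trace of size at most $s$. Lemma 2 applies to every subfamily, so every induced subgraph has a vertex of degree at most $18s$. We can thus order the members so that each has at most $18s$ later neighbors. A trace of size at most $s$ consists of its first member and a subset of that member's later neighbors.

No five members are shattered by the traces, since otherwise their support would contain the complete graph on five vertices. By the Sauer–Shelah lemma [17], the traces cut out at most $(r+1)^4$ subsets of any $r$ members. So each member is the first of at most $(18s+1)^4$ such traces. ■

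*Lemma 4:* In a planar-supported network, let $Y_0$ be a fixed family of $\tau\ge0$ BSes. Let $z_1,\dots,z_{m+1}$ be random BSes or channels whose joint distribution is invariant under permutations. Then

$$\mathbb E\,\sigma\big(z_{m+1},\,Y_0\cup\{z_1,\dots,z_m\}\big)\le6+\frac{3\tau}{m+1}.$$

PROOF: Fix an outcome, and take a planar support $G$ of all $\tau+m+1$ members. If a location is covered by $z_r$ and by another member, its trace is connected and so contains a neighbor of $z_r$. Hence the neighbors of $z_r$ form a substitute set for it among the other members.

The degrees of the $z_r$ sum to at most the number of edges of $G$ plus the number of edges among the $z_r$. Therefore

$$\sum_{r=1}^{m+1}\sigma\big(z_r,\,Y_0\cup\{z_u:u\ne r\}\big)\le3(\tau+m+1)+3(m+1).$$

By symmetry, all terms on the left have the same expectation. ■

*Theorem 4:* In a planar-supported network, for every $d\ge1$, every $k$ is replaced by a $d$-plan of overhead

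$$O\Big(1+\frac{\log\min\{\Lambda,J\}}{\log2d}\Big).$$

PROOF: It suffices to prove the bound with $\Lambda$, since the scaling in Corollary 1 then gives the bound with $J$. Theorem 1 handles $d<4$ and $\Lambda=1$, so assume $d\ge4$ and $\Lambda\ge2$. Set

$$q=\lfloor\sqrt d\rfloor,\qquad H=\lceil\log_q\Lambda\rceil,\qquad m_i=\min\{q^i\lceil K/\Lambda\rceil,\,K\}\quad(0\le i\le H).$$

Let $Z_i$ be the first $m_i$ channels, so $Z_H$ contains all channels. The *level* of a location covered by some channel is the least $i$ for which a member of $Z_i$ covers it. A location of level $i\ge1$ is *light* if at most $d$ members of $Z_i$ cover it, and *heavy* otherwise.

Fix a position $u$ and let $x=x_u$. We build $Y(x)$ so that it meets the list of every location covered by $x$, adding $O(1)$ BSes in expectation for each level.

*Level 0.* For each location of level 0 covered by $x$, add the BS of its first channel. By (1) and $m_0\le2K/\Lambda$, this adds at most $1+18\Lambda m_0/(K-1)\le73$ BSes in expectation.

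*Light locations of level $i$.* Every member of $Z_i$ that covers such a location is among its first $d$ channels. If $x\in Z_i$, it therefore suffices to add the BS of $x$. Otherwise, add the BSes of a smallest substitute set for $x$ in $Z_i$. By Lemma 4 with $\tau=0$, its expected size is at most 6.

*Heavy locations of level $i$.* If $x\in Z_{i-1}$, then $x$ covers no location of level $i$, so assume $u>m_{i-1}$. Let $W=Z_i\cup\{x\}$ and $n=|W|$. Call a trace on $W$ *bad* if it contains $x$, avoids $Z_{i-1}$, and has more than $d$ members. For each bad trace, add the BS of its first channel. This suffices: a heavy location of level $i$ covered by $x$ has a bad trace, and the first channel of that trace is the first channel of the location.

Condition on the set $W$. Then $x$ is a uniformly random member of $W$, and $Z_{i-1}$ is a uniformly random subset of size $m_{i-1}$ of the other $n-1\le m_i\le qm_{i-1}$ members. A fixed trace of size $s>d$ is thus bad with probability at most

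$$\frac sn\Big(1-\frac1q\Big)^{s-1}\le\frac sn\,e^{-\sqrt{s-1}},$$

where we used $q\le\sqrt d\le\sqrt{s-1}$. By Lemma 3, the expected number of bad traces is at most $\sum_{s>d}19^4s^5e^{-\sqrt{s-1}}$. This is bounded by an absolute constant.

Altogether $\mathbb E|Y(x)|=O(1+H)$. Summing over $u$ and applying Lemma 1 proves the theorem. ■

**A Matching Lower Bound.** As in [1], the *delay-factor* of a flow is the ratio of its window length to its size. The next bound holds however large this factor is.

*Theorem 5:* For all integers $J,d,c\ge1$, the road network has a set of flows with delay-factor $c$ that one channel per BS can completely serve, but for which every $d$-plan needs total capacity at least $\frac J{12}\big(1+\lfloor\log_{2d}J\rfloor\big)$.

PROOF: Let $H=\lfloor\log_{2d}J\rfloor$ and $\ell_i=(2d)^i$ for $0\le i\le H$. For each $i$, choose $\lfloor J/\ell_i\rfloor\ge J/(2\ell_i)$ disjoint blocks of $\ell_i$ consecutive BSes. Give each such block $I$ its own time slot of length $c$. In that slot, create $c\ell_i$ unit-size flows at $p_I$, each with the slot as its window. One channel per BS serves these flows. In any plan that serves them, the list $L(p_I)\subseteq I$ has total capacity at least $\ell_i$.

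Define $\phi_i(y)=\min\{k'_y,\ell_i\}$ if $k'_y\ge\ell_i/(2d)$, and $\phi_i(y)=0$ otherwise. The listed BSes below this threshold have at most $\ell_i/2$ channels in total. So $\phi_i$ sums to at least $\ell_i/2$ over each block of size $\ell_i$, and $\sum_y\phi_i(y)\ge J/4$.

Now fix $y$. The indices with $\ell_i\le k'_y$ contribute at most $2k'_y$ to $\sum_i\phi_i(y)$. At most one index satisfies $k'_y<\ell_i\le2dk'_y$, and it contributes $k'_y$. The other indices contribute nothing. Hence $3|k'|\ge(H+1)J/4$. ■

## V. Minimizing Total Capacity (MTC) Problem

In this section, we apply Lemma 4 to MTC. We assume the instance is feasible, and write $OPT$ for its optimal total capacity. With arbitrary coverage regions, MTC contains set cover: use one flow per element, in separate time slots. It is then NP-hard to approximate within any constant [18].

**LP Formulation, and Challenges.** The LP of [1] cuts time at all arrivals and deadlines, and takes rates to be constant within each resulting interval. Let $\lambda_t$ be the length of interval $t$. The variable $x_{ijt}\ge0$ is the time for which BS $j$ serves flow $i$ in interval $t$. It is zero unless $j$ covers the flow and the interval lies in its window. With sizes $s_i$ and rates $\alpha_{it}$, the LP minimizes $\sum_j\kappa_j$ subject to

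$$\sum_{j,t}\alpha_{it}x_{ijt}=s_i,\qquad\sum_jx_{ijt}\le\lambda_t,\qquad\sum_ix_{ijt}\le\kappa_j\lambda_t .$$

Its value is at most $OPT$. For any feasible solution, the capacities $\lceil\kappa_j\rceil$ completely serve all flows [1, Lemmas 2 and 3]. The algorithm of [1] returns these capacities for an optimal solution.

This rounding can be poor even for disks. Let $r=J-2\ge2$ disjoint small disks each overlap two disjoint large disks. For each large disk, use a separate unit time slot, with a flow of size $1/r$ in each of its $r$ overlaps. Put $\mu=\sum_j\min\{\kappa_j,1/r\}\le1$, summed over the small disks. Each large disk needs capacity at least $1-\mu$, so the total is at least $2-\mu$. The unique optimum therefore gives every small disk capacity $1/r$. Rounding buys $J-2$ channels, although two suffice.

**Sample-and-Resolve Algorithm.** We turn off BSes before rounding.

1) Solve the LP, obtaining $\kappa$. Let $K=\sum_j\kappa_j$.
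2) Find a set $Y_0$ of BSes covering all flow locations, whose size $\tau$ is within a factor $1+\varepsilon$ of the minimum.
3) Draw $m=\lfloor\sqrt{3\tau K}\rfloor$ BSes independently, choosing $j$ with probability $\kappa_j/K$. Let $Y$ consist of $Y_0$ and these BSes.
4) Solve the LP again with all BSes outside $Y$ turned off, and round the capacities up.

Step 2 uses the local search of Mustafa and Ray [9]. For fixed $\varepsilon$, it finds such a cover in polynomial time under the following condition: any two disjoint sets of BSes have a planar bipartite graph between them in which every location covered by both sets is covered by both ends of some edge. In a planar-supported network, the edges between the two sets in a planar support of their union have this property.

Both $K$ and $\tau$ are at most linear in the number of flows, so the whole algorithm runs in polynomial time.

**Proof of Correctness and Near-Optimality.**

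*Lemma 5:* The LP in Step 4 is feasible, with value at most $\sum_j\kappa_j\,\sigma(j,Y)$.

PROOF: Let $S_j\subseteq Y$ be a smallest substitute set for BS $j$. Since $Y$ covers every flow, each flow $i$ covered by $j$ is also covered by some $y(i,j)\in S_j$. Take the solution from Step 1, and move each amount $x_{ijt}$ to the BS $y(i,j)$.

The service time of each flow in each interval is unchanged, so the first two constraints still hold. The load of BS $y$ in interval $t$ is at most $\lambda_t\sum_{j:\,y\in S_j}\kappa_j$. Hence the capacities $\sum_{j:\,y\in S_j}\kappa_j$ are feasible, and they have the claimed total. ■

*Theorem 6:* For stationary flows with BS-independent rates in a planar-supported network, the Sample-and-Resolve algorithm always returns a valid MTC solution. Its expected total capacity is at most $(7+2\sqrt3)(1+\varepsilon)\,OPT$, which is below $10.5\,OPT$ for $\varepsilon=0.003$.

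PROOF: Validity follows from Lemma 5 and the rounding result of [1].

Let $z$ be one more independent draw from the distribution in Step 3. The bound of Lemma 5 equals $K\cdot\mathbb E_z\,\sigma(z,Y)$. By Lemma 4, its expectation is at most $K\big(6+3\tau/(m+1)\big)$. Rounding up adds at most $\tau+m$. The expected total is therefore at most

$$6K+\frac{3\tau K}{m+1}+\tau+m\le6K+\tau+2\sqrt{3\tau K}.$$

We have $K\le OPT$. The BSes with positive capacity in an optimal solution cover all flows, so $\tau\le(1+\varepsilon)OPT$. The theorem follows. ■

## VI. Conclusions

For planar-supported networks with BS-independent rates, we have determined the worst-case value of spatial shift up to constant factors. It is $\Theta(\log J)$ against fixed cells, and $\Theta(1+\log J/\log 2d)$ against lists of $d$ BSes. Our upper bounds rest on one fact: relative to a random sample, a typical channel has few substitutes. The same fact gives a constant-factor approximation for MTC.

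Our bounds concern total capacity. An individual BS may grow by a larger factor, and a cell need not be connected. It remains open whether MTC has an approximation scheme for disks, and how much spatial shift is worth when rates decay with distance.
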